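\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Sharp Training Threshold Separates\\ Neural Posterior and Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large-sample guarantees for neural posterior estimation (NPE) and neural likelihood estimation (NLE) assume that the training problem has been solved. We determine what stochastic gradient descent returns for Gaussian NPE and NLE when it makes one pass through $N$ simulated datasets of size $n$. For wide networks with more summaries than parameters, and outside a null set of noise covariances, NPE recovers the posterior if and only if $N/n\to\infty$. We give its limit in closed form when $N/n\to t\in(0,\infty)$. This limit is Gaussian, concentrates at the parametric rate and has correct frequentist coverage, but its centre and its width are both wrong. The obstruction persists, up to logarithms, for analytic deep networks with all layers trained, provided training succeeds on noiseless summaries. NLE has no such threshold. It recovers the posterior from $o(n)$ simulations with wide networks, from $n^{\nu}$ simulations for some $\nu<1$ with deep networks under the same proviso, and from polylogarithmically many with finitely many features. A closed-form correction removes the threshold from NPE without posterior sampling.
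\end{abstract}

\section{Introduction}

Simulation-based inference replaces evaluation of a likelihood with draws from the model. Its two main neural variants regress in opposite directions. Neural posterior estimation (NPE; \citealp{PM16}) fits the law of the parameter $\theta\in\mathbb R^{d_\theta}$ given a summary $S\in\mathbb R^{d_s}$. Neural likelihood estimation (NLE; \citealp{PSM19}) fits the law of $S$ given $\theta$ and then applies Bayes' rule. A user must choose a direction, and must decide how many simulations $N$ are needed for a dataset of size $n$.

\cite{FKDW24} began the large-sample study of both choices. From experiments they conclude that NPE needs $N/n\to\infty$. They prove sufficiency results, with $N$ of order $n^{1+(d_\theta+d_s)/(2\beta)}$ for a $\beta$-smooth posterior, assuming that the trained network attains the minimax rate of density estimation. They obtain matching guarantees for NLE, and so recommend NPE, which needs no Markov chain Monte Carlo (MCMC). They identify the training regime as an obstacle to verifying the assumed rate, and they give no lower bound. More recently, \cite{LT26} proved that a budget polynomial in $n$ suffices for an exact minimizer of the training loss. \cite{MLR24} proved global convergence of gradient training for NPE with wide networks, for a fixed model. These results do not say what gradient training returns when the posterior concentrates as $n\to\infty$.

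We answer this question for conditionally Gaussian approximations, a family that contains the large-sample posterior. Our first contribution is to prove that $N/n\to\infty$ is necessary and sufficient for NPE with a wide network trained in one pass, in every dimension with $d_s>d_\theta$ (Theorem \ref{thm:wide}). We also find the limit throughout the critical window $N\asymp n$. The cause of the threshold is geometric. The simulated summaries lie within $n^{-1/2}$ of a $d_\theta$-dimensional surface. The values of the network on this surface are learned quickly and determine whether NPE concentrates. Its derivatives across the surface determine whether NPE is the posterior, and they take order $n$ steps to learn. In between, NPE has correct coverage while discarding a fixed fraction of the information in the summaries.

Our second contribution is to show that the obstruction is not tied to one algorithm or to wide networks. For wide networks it survives data-dependent step sizes, minibatches, momentum, reuse of simulations and non-Gaussian shapes (Theorem \ref{thm:robust}). Up to logarithms, it holds for every analytic architecture on which training succeeds for noiseless summaries (Theorem \ref{thm:deep}).

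Our third contribution is a separation between the two methods. The inputs of NLE are parameters, which fill the prior's support, and NLE recovers the posterior well before the threshold (Theorem \ref{thm:nle}). In terms of training cost, the recommendation of \cite{FKDW24} is therefore reversed when $d_s>d_\theta$. Combining the two networks gives an amortized method that needs no MCMC and has no threshold (Corollary \ref{cor:repair}).

Several ingredients have precedents. \cite{Bishop95} showed that small input noise acts as a penalty on derivatives. \cite{HTW22} showed, for linear networks and data near a subspace, that gradient descent learns transverse derivatives in a time reciprocal to the noise variance. \cite{LWA22} and \cite{SSP24} derive slow motion along a nondegenerate, finite-dimensional manifold of minimizers as the step size vanishes. Our setting has a fixed step size and no spectral gap, and inference requires the fit to be controlled to $o(n^{-1/2})$. The proof for deep networks uses the blockwise comparison of stochastic and exact gradient descent of \cite{DML21}. Finally, the distinction between $d_s=d_\theta$ and $d_s>d_\theta$ also governs the efficiency of approximate Bayesian computation \citep{LF18}, where it arises from the tolerance.

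Section \ref{sec:motiv} gives an example and Section \ref{sec:setup} the setup. Section \ref{sec:npe} treats NPE with wide networks, Section \ref{sec:choice} treats deep networks and the role of dimension, and Section \ref{sec:nle} treats NLE. Section \ref{sec:discuss} states the limits of the analysis. All proofs are in the appendix.

\section{Motivating Example}\label{sec:motiv}

Let $y_1,\dots,y_n$ be independent Poisson variables with rate $\theta$, and let the prior be uniform on $[1,2]$. Take the sample mean $S_1$ and the sample variance $S_2$ as summaries. Since $S_1$ is sufficient, the posterior is asymptotically $\mathcal N(S_1,\theta_0/n)$, where $\theta_0$ is the true rate.

Fit the posterior mean by $w_1S_1+w_2S_2$, starting from zero and taking one gradient step of size $\gamma$ per simulation. Then estimate the variance from residuals. The family contains the right answer, $w=(1,0)$. However, both summaries converge to $\theta$, so every $w$ with $w_1+w_2=1$ has mean squared error of order $1/n$. Training reaches $(1/2,1/2)$ quickly and then moves slowly along this line. Theorem \ref{thm:wide} shows that, if $N/n\to t\in(0,\infty)$, the NPE is asymptotically
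\begin{equation}\label{eq:poisson}
\mathcal N\left\{(1-c_t)S_1+c_tS_2,\ \frac{\theta_0+2c_t^2\theta_0^2}{n}\right\},\qquad c_t=\frac12e^{-7\gamma t/3}.
\end{equation}
Its credible intervals have correct coverage for every $t$. Yet for small $t$ and $\theta_0$ near $2$, its variance is almost twice that of the posterior.

Now regress the other way, fitting the mean of $S$ by $(w_1\theta,w_2\theta)$ with the same algorithm. Theorem \ref{thm:nle} shows that the resulting NLE recovers the posterior with $N$ a power of $\log n$.

\section{Setup: Gradient-Trained NPE and NLE}\label{sec:setup}

Let $\Theta\subset\mathbb R^{d_\theta}$ be a closed cube, with a continuous and positive prior density $p$. Put $\tau=n^{-1/2}$ and write a summary simulated at $\theta$ as
\[
S=b(\theta)+\tau\eps .
\]
The letters $c,C$ denote positive constants that do not depend on $n$.

\begin{assumption}\label{ass:sum}
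The map $b$ is infinitely differentiable near $\Theta$ and injective on $\Theta$, and $B(\theta)=\partial b(\theta)/\partial\theta^\top$ has full column rank. For each $\theta$, $\eps\Rightarrow\mathcal N\{0,V(\theta)\}$, where $V$ is continuous and positive definite. For some $a\ge1$, uniformly in $\theta$,
\[
\|\E(\eps\mid\theta)\|\le C\tau,\qquad \E(\eps\eps^\top\mid\theta)\to V(\theta),\qquad \E(\|\eps\|^q\mid\theta)^{1/q}\le Cq^a\quad(q\ge1).
\]
\end{assumption}

Both methods regress an output $Y$ on an input $X$. For NPE, $(X,Y)=(S,\theta)$, and for NLE, $(X,Y)=(\theta,S)$. Let $\{x(\theta),y(\theta)\}$ be the same pair with $S$ replaced by $b(\theta)$. Let $f_w(x)$ be a network with weights $w\in\W$, and let $J_w(x)$ be its derivative in $w$. The network, the initial weights $w_0$ and the step size $\gamma$ do not depend on $n$. Throughout,
\[
m=\lceil(\log n)^{4a+9}\rceil,\qquad N\ge2m,\qquad \log N=O(\log n).
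\]

\begin{algo}[Gaussian NPE and NLE]\label{alg}\leavevmode
\begin{enumerate}
\item For $j=0,\dots,N-1$, draw $\theta^j\sim p$, simulate $S^j$, and set
\begin{equation}\label{eq:sgd}
w_{j+1}=w_j-\gamma J_{w_j}(X^j)^\top\{f_{w_j}(X^j)-Y^j\}.
\end{equation}
Put $\wh w=m^{-1}\sum_{j=N-m}^{N-1}w_j$ and $\wh f=f_{\wh w}$.
\item Simulate $m$ further pairs and compute their residuals $e=\wh f(X)-Y$. Split $\Theta$ into $\lceil m^{1/(2d_\theta)}\rceil^{d_\theta}$ equal cubes. Let $\wh C(\theta)$ be $n^{-2}I$ plus the average of $ee^\top$ over the pairs whose parameter lies in the cube of $\theta$. An empty average is zero, and an argument outside $\Theta$ is projected onto $\Theta$.
\item Given the observed summary $S_n$, NPE returns $\mathcal N[\wh f(S_n),\wh C\{\wh f(S_n)\}]$. NLE returns the law with density proportional to $p(\theta)\,\mathcal N\{S_n;\wh f(\theta),\wh C(\theta)\}$.
\end{enumerate}
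\end{algo}

Step 1 is stochastic gradient descent (SGD) on the Gaussian log-loss with the covariance held at the identity, followed by iterate averaging \citep{PJ92}. Up to the ridge term, Step 2 minimizes the same loss over piecewise constant covariances. Its form is chosen only to keep the proofs short.

\section{Neural Posterior Estimation}\label{sec:npe}

\subsection{Definitions and preliminaries}

We assess accuracy as is natural for an amortized method. The true value $\theta_0$ is drawn from the prior and $S_n=b(\theta_0)+\tau\eps$ from the model, independently of training. Let $\Pi(\cdot\mid S_n)$ be the exact posterior given $S_n$. An approximation $\wh Q$ \emph{recovers the posterior} if $\E\,\TV\{\wh Q,\Pi(\cdot\mid S_n)\}\to0$, where $\TV$ is total variation distance.

\begin{defn}
A \emph{sensitivity} is a continuous map $A:\Theta\to\mathbb R^{d_\theta\times d_s}$ with $AB=I$. It may be random, but is independent of $(\theta_0,S_n)$ and does not depend on $n$. An approximation $\wh Q$ \emph{has sensitivity $A$} if
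\[
\TV\left[\wh Q,\ \mathcal N\{\theta_0+\tau A(\theta_0)\eps,\ \tau^2(AVA^\top)(\theta_0)\}\right]=o_p(1).
\]
\end{defn}

The efficient sensitivity is $A_*=\Sigma_*B^\top V^{-1}$, where $\Sigma_*=(B^\top V^{-1}B)^{-1}$. As in Theorem 2 of \cite{FKDW24}, we suppose that the exact posterior satisfies a Bernstein--von Mises theorem. We make no assumption on the accuracy of the trained network.

\begin{assumption}\label{ass:bvm}
The exact posterior $\Pi(\cdot\mid S_n)$ has sensitivity $A_*$.
\end{assumption}

\begin{lemma}\label{lem:sens}
Under Assumptions \ref{ass:sum}--\ref{ass:bvm}, let $\wh Q$ have sensitivity $A$.
\begin{enumerate}
\item[(a)] The coverage of an equal-tailed credible interval for $h^\top\theta$, $h\ne0$, conditional on $\theta_0$ and on training, converges in probability to its nominal level.
\item[(b)] $AVA^\top=\Sigma_*+(A-A_*)V(A-A_*)^\top$.
\item[(c)] With $\zeta\sim\mathcal N\{0,V(\theta_0)\}$ and all matrices evaluated at $\theta_0$,
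\[
\E\,\TV\{\wh Q,\Pi(\cdot\mid S_n)\}\to\E\,\TV\{\mathcal N(A\zeta,AVA^\top),\mathcal N(A_*\zeta,\Sigma_*)\}.
\]
The limit is zero if and only if $A=A_*$ almost surely.
\end{enumerate}
\end{lemma}

Thus every sensitivity passes a coverage check, and only one gives the posterior.

For either method, define the noiseless residual and loss by
\[
r_w(\theta)=f_w\{x(\theta)\}-y(\theta),\qquad L(w)=\tfrac12\E\|r_w(\theta)\|^2 .
\]
Call $w$ an \emph{exact fit} if $L(w)=0$. For NPE, let $A_w(\theta)$ be the derivative of $s\mapsto f_w(s)$ at $b(\theta)$. If $w$ is an exact fit, differentiating $f_w\{b(\theta)\}=\theta$ shows that $A_w$ is a sensitivity. We give matrix-valued functions the inner product $\langle A,A'\rangle_V=\E\tr\{A(\theta)V(\theta)A'(\theta)^\top\}$, with norm $\|\cdot\|_V$.

\subsection{Statistical guarantees for NPE}

We first consider networks that are linear in their trained weights. They include infinitely wide networks in the neural tangent regime \citep{JGH18}, and networks of any width in which only the last layer is trained. We call them all \emph{wide}.

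\begin{assumption}\label{ass:wide}
The space $\W$ is a separable Hilbert space, $w_0=0$, and $f_w(x)=f_0(x)+J(x)w$. The maps $f_0$ and $J$ have bounded continuous derivatives of orders zero to three, in operator norm for $J$. An exact fit exists.
\end{assumption}

Let $w_\infty$ be the exact fit of least norm, and let $\W_0=\{h:J\{x(\theta)\}h=0\text{ for all }\theta\}$. The exact fits form the set $w_\infty+\W_0$. For NPE, put $A_0=A_{w_\infty}$, and define a bounded operator $D$ on $\W_0$ by
\[
Dh=A_{w_\infty+h}-A_0 .
\]
Let $D^*$ be its adjoint for $\langle\cdot,\cdot\rangle_V$. Call the network \emph{rich} if the infimum of $\|A_w-A_*\|_V$ over exact fits is zero.

\begin{remark}\label{rem:sobolev}
For given dimensions, one network is rich and satisfies Assumption \ref{ass:wide} for every model in Assumption \ref{ass:sum}. Let $\W$ be the vector-valued Sobolev space of order greater than $d_s/2+4$, let $J(x)$ be evaluation at $x$, and let $f_0=0$. This is an infinitely wide layer of Fourier features \citep{RR07}, and it contains all smooth compactly supported functions. The tubular neighbourhood theorem gives a smooth $\vartheta$ with $\vartheta\{b(\theta)\}=\theta$. For a smooth sensitivity $A$, the function $\vartheta(s)+A\{\vartheta(s)\}[s-b\{\vartheta(s)\}]$, cut off away from $b(\Theta)$, is an exact fit with derivative $A$. Smoothing $V$ gives smooth sensitivities that converge to $A_*$. For NLE, a cut-off version of $b$ is an exact fit.
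\end{remark}

\begin{theorem}\label{thm:wide}
Under Assumptions \ref{ass:sum}--\ref{ass:wide}, there is $\gamma_0>0$ such that the NPE of Algorithm \ref{alg} satisfies the following for every $\gamma\in(0,\gamma_0]$.
\begin{enumerate}
\item[(a)] If $N/n\to t\in(0,\infty)$, it has sensitivity
\begin{equation}\label{eq:At}
A_t=A_*+e^{-\gamma tDD^*}(A_0-A_*).
\end{equation}
\item[(b)] If the network is rich and $N/n\to\infty$, it recovers the posterior.
\item[(c)] If $A_0\ne A_*$ and it recovers the posterior, then $N/n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The function $A_0$ is determined by $b$ and the network, and does not involve $V$. So $A_0=A_*$ is a coincidence when $d_s>d_\theta$; see Corollary \ref{cor:dim}. Apart from this coincidence, a rich network recovers the posterior if and only if $N/n\to\infty$. The power of $n$ depends on neither $d_\theta$ nor $d_s$.
\end{remark}

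\begin{remark}
In Section \ref{sec:motiv}, $V_{11}=V_{12}=\theta$ and $V_{22}=\theta+2\theta^2$. The space $\W_0$ is spanned by $h=(-1,1)^\top/\sqrt2$, and $\|Dh\|_V^2=\E\theta^2=7/3$. Hence \eqref{eq:At} gives \eqref{eq:poisson}. To make the features bounded, truncate them smoothly far from $b(\Theta)$. With probability tending to one this does not change the output.
\end{remark}

\subsection{The impact of the training regime}

The lower bound holds for a much larger class of algorithms. Let $(\theta^i,S^i)$ be any number of independent simulations from the prior predictive. Let $I_0,\dots,I_{T-1}$ be finite nonempty batches of indices. They may overlap, but are chosen independently of the simulations. For a momentum parameter $\lambda\in[0,1)$, set
\begin{equation}\label{eq:general}
d_j=\frac1{|I_j|}\sum_{i\in I_j}J(S^i)^\top g_{ij},\qquad w_{j+1}=w_j-(1-\lambda)\sum_{l\le j}\lambda^{j-l}d_l .
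\end{equation}
The vectors $g_{ij}$ may depend on the training data in any way, subject to
\begin{equation}\label{eq:stable}
\langle g_{ij},f_{w_j}(S^i)-\theta^i\rangle\ge\kappa\|g_{ij}\|^2,\qquad \kappa=\frac{1+\lambda}{1-\lambda}\sup_s\|J(s)\|^2 .
\end{equation}
For example, take the Gaussian log-loss with learning rate $\gamma_j$ and a covariance $C_j(s)$ from a second network, trained at the same time by any method. Then $g_{ij}=\gamma_jC_j(S^i)^{-1}\{f_{w_j}(S^i)-\theta^i\}$, and \eqref{eq:stable} follows from the stability condition $\gamma_j\kappa I\preceq C_j(S^i)$. Multiplying $g_{ij}$ by a factor in $[0,1]$, as in clipping, preserves \eqref{eq:stable}.

Say that $\wh Q$ is \emph{anchored} at $\wh f$ if, for some fixed $c>0$, every closed half-space containing $\wh f(S_n)$ has $\wh Q$-probability at least $c$. Any law symmetric about $\wh f(S_n)$ qualifies, whatever its scale. So does a skewed or multimodal law with a symmetric component of fixed weight centred there.

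\begin{theorem}\label{thm:robust}
Under Assumptions \ref{ass:sum}--\ref{ass:wide}, suppose $A_0\ne A_*$ and $T=o(n)$. Let $\wh w$ be a convex combination, chosen from the training data, of iterates $w_0,\dots,w_T$ satisfying \eqref{eq:general}--\eqref{eq:stable}. If $\wh Q$ is anchored at $f_{\wh w}$, then
\[
\liminf_{n\to\infty}\E\,\TV\{\wh Q,\Pi(\cdot\mid S_n)\}>0 .
\]
\end{theorem}

Order $n$ steps are therefore needed even with unlimited simulations. With a bounded number of epochs, order $n$ simulations are needed, multiplied by the batch size.

\section{The Choice of Network and its Implications}\label{sec:choice}

\subsection{Deep networks with all layers trained}

One might hope that learning the features removes the threshold. The next result shows that it does not.

\begin{assumption}\label{ass:deep}
The space $\W$ is finite-dimensional. The maps $(w,x)\mapsto f_w(x)$ and $b$ are real analytic. The initial weights may be random, independently of the simulations.
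\end{assumption}

This allows any depth and width, with tanh, softplus or GELU units, residual connections and softmax attention. Define the \emph{noiseless run} $w_j^\circ$ by \eqref{eq:sgd} with $S^j$ replaced by $b(\theta^j)$. We use the same $w_0$ and the same infinite sequence $(\theta^j)$ for the noiseless run and for every $n$. For $R<\infty$, let $E_R$ be the event that $w_j^\circ$ converges to an exact fit $w_\infty$ with
\[
\|w_\infty\|\le R,\qquad \gamma\sup_\theta\|J_{w_\infty}\{x(\theta)\}\|^2<2 .
\]
On $E_R$, training succeeds on noiseless summaries with a stable step size. The Hessian at $w_\infty$ may be degenerate, and the exact fits need not form a manifold.

\begin{theorem}\label{thm:deep}
Under Assumptions \ref{ass:sum}, \ref{ass:bvm} and \ref{ass:deep}, suppose $\Pr(E_R)>0$. There is $\nu<1$ such that, conditionally on $E_R$, the NPE of Algorithm \ref{alg} satisfies the following.
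\begin{enumerate}
\item[(a)] If $n^\nu\le N\le n/m$, it has sensitivity $A_{w_\infty}$.
\item[(b)] If $N\le n/m$, it does not recover the posterior unless $A_{w_\infty}=A_*$ almost surely.
\end{enumerate}
\end{theorem}

Over the whole range $n^\nu\le N\le n/m$, additional simulations leave the limit unchanged. This holds even when other weights of the same network would give the posterior.

\subsection{The impact of dimension}

\begin{corollary}\label{cor:dim}
Let $A$ be $A_0$ in Theorem \ref{thm:wide} or $A_{w_\infty}$ in Theorem \ref{thm:deep}. If $d_s=d_\theta$, then $A=A_*$. If $d_s>d_\theta$, then for Lebesgue-almost every positive definite matrix $W$, a model with the same $b$ and with covariance $V(\cdot)+W$ has $A\ne A_*$ almost surely.
\end{corollary}

With $d_s=d_\theta$, NPE thus recovers the posterior throughout the ranges of Theorems \ref{thm:wide}(a) and \ref{thm:deep}(a). One additional summary creates the threshold.

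A fixed change of input coordinates does not remove the threshold, since it can be absorbed into the network. Whitening the summaries can help when $b(\Theta)$ lies in a hyperplane, as in Section \ref{sec:motiv}, because it then magnifies one direction by $\sqrt n$. Otherwise the whitening matrix converges to a fixed invertible matrix. The moving average model of \cite{FKDW24}, with $b(\theta)=(1+\theta_1^2+\theta_2^2,\ \theta_1+\theta_1\theta_2,\ \theta_2)^\top$, has a surface of the second kind.

\section{Neural Likelihood}\label{sec:nle}

For NLE, an exact fit equals $b$ on all of $\Theta$, and there are no transverse directions to learn. The efficient weighting of the summaries is supplied by Bayes' rule. In the next result the assumptions, the loss $L$ and the event $E_R$ refer to the NLE network, and $\wh w^\circ=m^{-1}\sum_{j=N-m}^{N-1}w_j^\circ$.

\begin{theorem}\label{thm:nle}
Under Assumptions \ref{ass:sum}--\ref{ass:bvm}, the NLE of Algorithm \ref{alg} recovers the posterior in each of the following cases.
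\begin{enumerate}
\item[(a)] Assumption \ref{ass:wide} holds, $\gamma$ is at most a constant $\gamma_0$, and $N/n\to t\in(0,\infty)$. Consequently, some $N=o(n)$ suffices.
\item[(b)] Assumption \ref{ass:wide} holds, $\gamma\le\gamma_0$, $N=O(n)$, and $n\,\E L(\wh w^\circ)\to0$. If $\W$ is finite-dimensional, $N=2m$ suffices.
\item[(c)] Assumption \ref{ass:deep} holds, we condition on an event $E_R$ of positive probability, and $n^\nu\le N\le n/m$ for a suitable $\nu<1$.
\end{enumerate}
\end{theorem}

The remaining advantage of NPE is that it needs no MCMC. This can be kept. Let $\tilde\theta$ be the NPE mean, projected onto $\Theta$. Let $\wh b$ and $\wh C$ be the mean and covariance fitted by an independent run of NLE, and let $\wh B$ be the derivative of $\wh b$. Evaluating all three at $\tilde\theta$, define
\begin{equation}\label{eq:repair}
\wh Q^{+}=\mathcal N\{\tilde\theta+\wh\Sigma\wh B^\top\wh C^{-1}(S_n-\wh b),\ \wh\Sigma\},\qquad \wh\Sigma=(\wh B^\top\wh C^{-1}\wh B)^{-1}.
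\end{equation}
If the inverse does not exist, return the NPE. This is Le Cam's one-step correction \citep[Section 5.7]{vdV98}, and is related to the score compression of \cite{AW18}.

\begin{corollary}\label{cor:repair}
If NPE is trained as in Theorem \ref{thm:wide}(a) or \ref{thm:deep}(a), and NLE as in Theorem \ref{thm:nle}, then $\wh Q^+$ recovers the posterior. The total budget can be $o(n)$ for wide networks, and $O(n^\nu)$ with $\nu<1$ for deep networks.
\end{corollary}

\section{Discussion}\label{sec:discuss}

The rule $N/n\to\infty$ proposed by \cite{FKDW24} is exactly right for Gaussian NPE trained in one pass with a rich wide network and redundant summaries. It is a cost of gradient training in the direction from summaries to parameters, and it can be avoided. Because an undertrained NPE can be calibrated, coverage does not show that training is complete. Comparing the NPE with \eqref{eq:repair} gives a check that does detect the loss of information.

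The analysis has limits. It assumes a well-specified model with asymptotically Gaussian summaries. With unlimited epochs, Theorem \ref{thm:robust} bounds the number of gradient steps and not the number of simulations. For deep networks we locate the threshold from below only, up to a power of $\log n$. We do not cover Adam, second-order methods, nonsmooth activations, or flows in which location and shape share trained weights. In particular, we do not claim to explain the finite-sample overcoverage reported by \cite{FKDW24}. Extending the lower bound to adaptive preconditioners is a natural next problem.

\appendix
\section{Proofs of Technical Results}

\subsection{Lemmas on posterior approximations}

\begin{proof}[Proof of Lemma \ref{lem:sens}]
Let $\Phi$ be the standard normal distribution function. Then
\[
\wh Q(h^\top\theta\le h^\top\theta_0)=\Phi\{-h^\top A\eps/(h^\top AVA^\top h)^{1/2}\}+o_p(1).
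\]
Given $\theta_0$ and training, the leading term is asymptotically uniform, which proves (a). Part (b) follows from $VA_*^\top=B\Sigma_*$ and $(A-A_*)B=0$. Part (c) follows from Assumption \ref{ass:bvm}, affine invariance of $\TV$ and weak convergence of $\eps$. By (b) and continuity, the limit vanishes exactly when $A=A_*$ almost surely.
\end{proof}

Let $\mathcal T$ be the $\sigma$-field generated by $w_0$ and the sequence of simulations used in Step 1. The next lemma reduces the theorems to an expansion of the residual $e=\wh f(X)-Y$ of a fresh pair.

\begin{lemma}\label{lem:reduce}
Under Assumption \ref{ass:sum}, let $A$ be a continuous, $\mathcal T$-measurable matrix function that does not depend on $n$, and suppose
\begin{equation}\label{eq:expansion}
\E\left[\|e/\tau-A(\theta)\eps\|^2\,1\{\|\eps\|\le n^{1/8}\}\mid\mathcal T\right]=o_p(1).
\end{equation}
\begin{enumerate}
\item[(a)] For NPE, if $A$ is a sensitivity, the output has sensitivity $A$.
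\item[(b)] For NLE, if $A=-I$ and $\wh f\to b$ in $C^1(\Theta)$ in probability, the output has sensitivity $A_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability tending to one, $\|\eps\|\le n^{1/8}$ for the observed pair and the $m$ pairs of Step 2, and the ball of radius $n^{-1/4}$ about $\theta_0$ lies in a single cube. This cube has prior probability at least $cm^{-1/2}$, so the number of pairs in it diverges.

Given the cube and this number, the pairs in it are independent draws from the prior predictive restricted to the cube. The cube is itself selected with its prior probability. Hence the cube average of the integrand in \eqref{eq:expansion} has $\mathcal T$-conditional mean at most the left side of \eqref{eq:expansion}. By Chebyshev's inequality and uniform continuity, the cube average of $A\eps\eps^\top A^\top$ is $(AVA^\top)(\theta_0)+o_p(1)$. The Cauchy--Schwarz inequality gives the first statement in
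\begin{equation}\label{eq:cov}
n\wh C(\theta_0)=(AVA^\top)(\theta_0)+o_p(1),\qquad \sup_\theta\|\wh C(\theta)\|=O_p(m/n).
\end{equation}
The second follows by summing $\|e\|^2$ over all $m$ pairs. For NPE, $\wh f(S_n)=\theta_0+\tau A\eps+o_p(\tau)$, and this point lies in the cube of $\theta_0$ with probability tending to one. This proves (a).

For NLE, \eqref{eq:expansion} gives $\wh f(\theta_0)-b(\theta_0)=o_p(\tau)$. Uniformly in $\|h\|\le n^{1/4}$,
\begin{equation}\label{eq:local}
\{S_n-\wh f(\theta_0+\tau h)\}/\tau=\eps-B(\theta_0)h+o_p(1)(1+\|h\|).
\end{equation}
On this region $\wh C$ is constant, and $n\wh C=V(\theta_0)+o_p(1)$. Drop the constant Gaussian normalizing factor. Since $B$ has full rank, dominated convergence shows that the unnormalized density of $h$ on this region is within $o_p(1)$, in $L^1$, of
\[
p(\theta_0)\exp\{-\tfrac12(\eps-Bh)^\top V^{-1}(\eps-Bh)\}.
\]
This is a multiple of the $\mathcal N(A_*\eps,\Sigma_*)$ density, and the multiple is bounded away from zero in probability.

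The map $b$ is bi-Lipschitz on $\Theta$, and by $C^1$ convergence so is $\wh f$ with probability tending to one. Outside the region we therefore have $\|S_n-\wh f(\theta)\|\ge cn^{-1/4}$. By \eqref{eq:cov} and $\wh C\succeq n^{-2}I$, the mass there is at most $n^C\exp\{-\sqrt n/O_p(m)\}=o_p(1)$. This proves (b).
\end{proof}

\begin{lemma}\label{lem:anchor}
Under Assumptions \ref{ass:sum}--\ref{ass:bvm}, let $\wh Q$ be anchored at a trained function $\wh f$, and suppose it recovers the posterior along a subsequence. Along that subsequence, $\wh f(S_n)-\theta_0=o_p(1)$. If also $\wh f(S_n)-\wh f\{b(\theta_0)\}=\tau A(\theta_0)\eps+o_p(\tau)$ for a sensitivity $A$ determined by training, then $A=A_*$ almost surely.
\end{lemma}

\begin{proof}
Put $\Delta=\{\wh f(S_n)-\theta_0\}/\tau-A_*\eps$. The half-space $\{\theta:\Delta^\top(\theta-\wh f(S_n))\ge0\}$ has $\wh Q$-probability at least $c$. Its probability under the Gaussian in Assumption \ref{ass:bvm} is below $c/2$ once $\|\Delta\|$ exceeds a constant $C$. Hence $\Pr(\|\Delta\|>C)\to0$, which gives the first claim.

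Under the second hypothesis,
\[
\Delta=[\wh f\{b(\theta_0)\}-\theta_0]/\tau+(A-A_*)\eps+o_p(1).
\]
Given $\theta_0$ and training, the first term is constant. If $A(\theta_0)\ne A_*(\theta_0)$, some coordinate of $(A-A_*)\eps$ has a nondegenerate normal limit. The probability that it falls outside an interval of length $2C+2$ then has a positive lower limit, uniformly in the position of the interval. By Fatou's lemma, $A(\theta_0)=A_*(\theta_0)$ almost surely, and continuity completes the proof.
\end{proof}

\subsection{Lemmas for wide networks}

In this subsection Assumptions \ref{ass:sum} and \ref{ass:wide} hold, for either method, with $\gamma\le1$ and $\gamma\sup_x\|J(x)\|^2\le1$. Put
\[
J_\theta=J\{x(\theta)\},\qquad G=\E J_\theta^\top J_\theta,\qquad G_n=\E J(X)^\top J(X).
\]
Then $\W_0=\ker G$. Let $P$ be the orthogonal projection onto $\W_0$, and let $P^\perp=I-P$. Write $u=w-w_\infty$, $e(u)=f_w(X)-Y$ and $\mathcal R(u)=\E\|e(u)\|^2$. We have $e(u)=J(X)u+e(0)$ and $\|e(0)\|\le C\tau\|\eps\|$.

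We allow the recursion \eqref{eq:sgd} to start from either $u_0=-w_\infty$ or $u_0=0$. In both cases $Pu_0=0$. Let $e_j(\cdot)$ be the residual of the $j$th pair, and put $R_j=\E\mathcal R(u_j)$. Expanding a square, as in \cite{CLW96}, gives
\[
\|u_{j+1}\|^2\le\|u_j\|^2-\tfrac\gamma2\|e_j(u_j)\|^2+2\gamma\|e_j(0)\|^2,
\]
and so
\begin{equation}\label{eq:energy}
\E\|u_j\|^2+\frac\gamma2\sum_{i<j}R_i\le\|u_0\|^2+Cj\tau^2 .
\end{equation}
The mean $\bar u_j=\E u_j$ follows gradient descent on the convex quadratic $\mathcal R/2$. The standard bound for that method is
\begin{equation}\label{eq:gd}
\mathcal R(\bar u_j)\le\mathcal R(v)+\|u_0-v\|^2/(\gamma j)\qquad\text{for every }v\in\W .
\end{equation}

The first lemma shows that the randomness of training is negligible on the scale of the posterior. Its use of feature regularity follows \cite{BBG20}.

\begin{lemma}\label{lem:fluct}
There is $\gamma_0>0$ such that, if $\gamma\le\gamma_0$ and $\|u_0\|^2=O(N\tau^2)$, then $\wh u=\wh w-w_\infty$ satisfies $\E\|G_n^{1/2}(\wh u-\E\wh u)\|^2=o(\tau^2)$.
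\end{lemma}

\begin{proof}
Let $\zeta_i$ be $J(X^i)^\top e_i(u_i)$ minus its conditional mean given the earlier draws. With $M_l=G_n^{1/2}(I-\gamma G_n)^l$,
\begin{equation}\label{eq:mart}
G_n^{1/2}(u_j-\bar u_j)=-\gamma\sum_{i<j}M_{j-1-i}\zeta_i .
\end{equation}

\emph{Step 1: one term.} In this step the constants do not depend on $\gamma$. The spectral theorem gives $\|M_l\|^2\le C(1+\gamma l)^{-1}$ and $\|G_n^{1/2}M_l\|^2\le C(1+\gamma l)^{-2}$.

The map $\theta\mapsto J_\theta v$ is bounded by $C\|v\|$ and is $C\|v\|$-Lipschitz. If its largest norm is $s$, its norm is at least $s/2$ on a set of prior mass $c(s/\|v\|)^{d_\theta}$. With $\alpha=2/(d_\theta+2)$, it follows that
\[
\sup_\theta\|J_\theta v\|^2\le C\|G^{1/2}v\|^{2\alpha}\|v\|^{2-2\alpha}.
\]
Moreover, $\|G^{1/2}v\|\le\|G_n^{1/2}v\|+C\tau\|v\|$. Apply these bounds to $v=M_lh$. On the event $\|\eps\|\le\tau^{-1/2}$ we have $\|J(X)-J_\theta\|^2\le C\tau$, and hence
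\[
\|M_lJ(X)^\top\|^2\le k_l:=C(1+\gamma l)^{-1-\alpha}+C\tau^\alpha(1+\gamma l)^{-1}.
\]
Off that event the left side is at most $C\tau^{-\alpha}k_l$. The contribution of its complement to $\E\|e_i(u_i)\|^2$ is smaller than every power of $\tau$, by \eqref{eq:energy}, Assumption \ref{ass:sum} and $\log N=O(\log n)$. So, for large $n$,
\[
\E\|M_l\zeta_i\|^2\le k_l(R_i+\tau^2).
\]
Also $\gamma^2\sum_{l<N}k_l\le C\gamma(1+\tau^\alpha\log N)$. Choose $\gamma_0$ so that this is at most $1/4$ for large $n$.

\emph{Step 2: the risk of one iterate.} Put $\psi_j=\|u_0\|^2/j+\tau^2$. By \eqref{eq:mart} and by \eqref{eq:gd} with $v=0$,
\[
R_j\le C\psi_j+\gamma^2\sum_{i<j}k_{j-1-i}(R_i+\tau^2).
\]
For $i<j/2$ we have $k_{j-1-i}\le C/j$, so these terms total at most $C\psi_j$ by \eqref{eq:energy}. For $i\ge j/2$ we have $\psi_i\le2\psi_j$. Thus $\Lambda=\max_{1\le j\le N}R_j/\psi_j$ satisfies $\Lambda\le C+\Lambda/2$, and $R_j\le C\psi_j$.

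\emph{Step 3: averaging.} Set $k_l=0$ for $l<0$, and let
\[
\tilde k_i=\Big(\frac1m\sum_{j=N-m}^{N-1}k_{j-1-i}^{1/2}\Big)^2 .
\]
By \eqref{eq:mart}, orthogonality and Minkowski's inequality, the quantity in the lemma is at most $\gamma^2\sum_{i<N}\tilde k_i(R_i+\tau^2)$. For $i<N/4$, $\tilde k_i=o(1/N)$ uniformly, so these terms total $o(\tau^2)$ by \eqref{eq:energy}. For $i\ge N/4$, $R_i=O(\tau^2)$ by Step 2.

It remains to show $\sum_i\tilde k_i\to0$. On $0\le l<N$, the sequence $k_l^{1/2}$ is bounded by a fixed element of $\ell^2$ plus a sequence of squared norm $O(\tau^\alpha\log N)=o(1)$. Moving averages of length $m$ are contractions on $\ell^2(\mathbb Z)$ and converge strongly to zero as $m\to\infty$. This proves the claim.
\end{proof}

\begin{lemma}\label{lem:mean}
Fix $t_1<\infty$. Uniformly in $j\le t_1n$,
\begin{equation}\label{eq:fast}
\|P^\perp\bar u_j-(I-\gamma G)^ju_0\|=o(1),\qquad \|G^{1/2}\{\bar u_j-(I-\gamma G)^ju_0\}\|=o(\tau).
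\end{equation}
For NPE, also $\|P\bar u_j-v(j/n)\|=o(1)$ uniformly, where $v(0)=0$ and $\dot v=-\gamma D^*(A_0-A_*+Dv)$.
\end{lemma}

\begin{proof}
Define the affine map $F_n(u)=\tau^{-2}[\E\{J(X)^\top e(u)\}-Gu]$, so that
\begin{equation}\label{eq:meanrec}
\bar u_{j+1}=(I-\gamma G)\bar u_j-\gamma\tau^2F_n(\bar u_j).
\end{equation}
Expand $J(X)^\top e(u)$ to second order in $\tau\eps$, and use $\E(\tau\eps\mid\theta)=O(\tau^2)$. This gives
\[
F_n(u)=\E\sum_{|\mu|\le2}\partial^\mu J\{x(\theta)\}^\top z_\mu(\theta)+O\{\tau(1+\|u\|)\},
\]
where the finite-dimensional vectors $z_\mu(\theta)$ depend on $n$ and $u$ and have norm at most $C(1+\|u\|)$. In particular, the maps $F_n$ are uniformly Lipschitz.

By \eqref{eq:energy}, the $\bar u_j$ are bounded. For bounded $z_\mu$, the sums inside the expectation lie in a continuous image of a compact set, and the closed convex hull of that image is compact. So all the $F_n(\bar u_j)$ lie within $O(\tau)$ of one compact subset of $\W$.

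The operators
\begin{equation}\label{eq:strong}
(I-\gamma G)^lP^\perp\qquad\text{and}\qquad (l+1)^{1/2}G^{1/2}(I-\gamma G)^l
\end{equation}
are uniformly bounded and converge strongly to zero, by the spectral theorem. The convergence is therefore uniform on compact sets. Applied to $F_n(\bar u_j)$, each gives a vector of norm at most $\eta_l+C\tau$, for a fixed sequence $\eta_l\to0$. Iterating \eqref{eq:meanrec} bounds the two quantities in \eqref{eq:fast} by
\[
\tau^2\sum_{l\le t_1n}(\eta_l+C\tau)=o(1)\qquad\text{and}\qquad \tau^2\sum_{l\le t_1n}\frac{\eta_l+C\tau}{(l+1)^{1/2}}=o(\tau).
\]

For NPE and bounded $h,u\in\W_0$, we have $J(X)h=\tau(Dh)\eps+O(\tau^2\|\eps\|^2)$ and $e(u)=\tau(A_0+Du)\eps+O(\tau^2\|\eps\|^2)$. Hence, uniformly,
\[
\langle h,F_n(u)\rangle=\langle Dh,A_0+Du\rangle_V+o(1).
\]
Since $(Dh)B=0$ and $VA_*^\top=B\Sigma_*$, we have $\langle Dh,A_*\rangle_V=0$. Projecting \eqref{eq:meanrec} now gives
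\[
P\bar u_{j+1}=P\bar u_j-\frac\gamma nD^*(A_0-A_*+DP\bar u_j)+\frac1n\{o(1)+O(\|P^\perp\bar u_j\|)\}.
\]
By \eqref{eq:fast} and \eqref{eq:strong}, the error terms sum to $o(1)$ over $j\le t_1n$. This is a perturbed Euler scheme for the stated linear equation, and Gronwall's inequality completes the proof.
\end{proof}

\subsection{Lemmas for deep networks}

In this subsection Assumptions \ref{ass:sum} and \ref{ass:deep} hold, for either method. Write $J_w(\theta)$ for $J_w\{x(\theta)\}$, and put $G(w)=\E J_w(\theta)^\top J_w(\theta)$.

We use two results of \cite{Loj65}. First, near a zero of a nonnegative analytic function $L$, $\|\nabla L\|\ge cL^\beta$ for some $\beta<1$. Second, a point in the closure of a semianalytic set is the starting point of an analytic arc that lies in the set for small positive times.

We also use two martingale inequalities. For nonnegative adapted $U_i$ and $q\ge1$ \citep{Garsia73}, and for martingale differences $d_i$ and $q\ge2$ \citep{Hit90},
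\begin{align}
\Big\|\sum_i\E(U_i\mid\mathcal F_{i-1})\Big\|_{L^q}&\le q\Big\|\sum_iU_i\Big\|_{L^q},\label{eq:garsia}\\
\Big\|\sum_id_i\Big\|_{L^q}&\le Cq\Big[\Big\|\Big\{\sum_i\E(d_i^2\mid\mathcal F_{i-1})\Big\}^{1/2}\Big\|_{L^q}+\big\|\max_i|d_i|\big\|_{L^q}\Big].\label{eq:rosenthal}
\end{align}

Let $\mathcal K$ be a compact set of exact fits with $\|w\|\le R$ and $\gamma\sup_\theta\|J_w(\theta)\|^2<2$. Constants below may depend on $\mathcal K$.

\begin{lemma}\label{lem:analytic}
There is $\beta\in(3/4,1)$, depending on $R$ but not on $\mathcal K$, such that on a closed $\delta_0$-neighbourhood $U$ of $\mathcal K$,
\begin{gather*}
\gamma\sup_\theta\|J_w(\theta)\|^2\le2-c,\qquad\gamma\|\nabla^2L\|\le2-c,\qquad\|\nabla^2L-G\|\le CL^{1/2},\\
\|\nabla L\|\ge cL^\beta,\qquad \sup_\theta\|r_w(\theta)\|^2\le CL(w).
\end{gather*}
\end{lemma}

\begin{proof}
The first line follows by differentiation and continuity. The function $L$ is analytic. Covering the compact set $\{L=0,\|w\|\le R\}$ by finitely many neighbourhoods, and increasing the exponent if necessary, gives the gradient inequality.

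Suppose the last bound fails. Then the closure of the semianalytic set
\[
\{(w,\theta,z):\theta\in\Theta,\ z>0,\ z\|r_w(\theta)\|^2>L(w)\}
\]
contains a point with $z=0$. Take an analytic arc $\{w(s),\theta(s),z(s)\}$ from that point into the set. The residual is not identically zero along the arc. So $r_{w(s)}(\theta)=s^kg(\theta)+O(s^{k+1})$ uniformly on $\Theta$, for some $k\ge0$ and some continuous $g\not\equiv0$. Then $L\{w(s)\}\ge cs^{2k}$ and $\sup_\theta\|r_{w(s)}(\theta)\|^2\le Cs^{2k}$. This contradicts $z(s)\to0$.
\end{proof}

The next lemma follows SGD through one block of steps. It moves a reference point $v$ so that SGD stays close to it, while its loss increases only at fourth order per step. For a small $\rho>0$, put
\[
\ell=\log(1/\rho),\qquad Z=\rho\,\ell^{a+2},\qquad K=\lfloor1/(Z\ell)\rfloor .
\]

\begin{lemma}\label{lem:block}
The following holds when $\rho\ge\tau$ and $\rho$ is below a small constant. Let $v$ be within $\delta_0/2$ of $\mathcal K$, with $L(v)\le\rho^2$. Put $v_0=v$, $v_{j+1}=v_j-\gamma\nabla L(v_j)$ and $\Gamma=L(v)-L(v_K)$. Then $L(v_j)$ is nonincreasing for $j\le2K$, and
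\begin{equation}\label{eq:detblock}
\sum_{j<2K}\|v_{j+1}-v_j\|\le C(K\Gamma)^{1/2},\qquad\Gamma\ge cKL(v)^{2\beta}.
\end{equation}
Run \eqref{eq:sgd} from any $w_0$ with $\|w_0-v\|\le Z$. There are a stopping time $\sigma\in[K,2K]$ and a point $v'$, known at time $\sigma$, such that with probability at least $1-\rho^4$,
\begin{gather}
\max_{j\le\sigma}\|w_j-v_j\|\le2Z,\qquad\|v'-v_\sigma\|\le Z,\qquad\|w_\sigma-v'\|\le Z/2,\label{eq:track}\\
L(v')\le L(v)-\Gamma/2+CK(Z\ell)^4.\label{eq:loss}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: exact gradient descent.} In $U$ we have $L(v_{j+1})\le L(v_j)-c\|\nabla L(v_j)\|^2$. By induction, the path moves at most $C(K\rho^2)^{1/2}\le C\rho^{1/2}$ in $2K$ steps and stays in $U$.

Along each step, Lemma \ref{lem:analytic} gives $\|I-\gamma\nabla^2L\|\le1+C\rho$. Since $2K\rho\le1$, the gradient norm grows by at most a constant factor during the block. Comparing with its smallest value for $j<K$ gives
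\begin{equation}\label{eq:grad}
\|\nabla L(v_j)\|^2\le C\Gamma/K\qquad(K\le j\le2K).
\end{equation}
Together with the Cauchy--Schwarz inequality for $j<K$, this gives the first bound in \eqref{eq:detblock}. If $L(v_K)\ge L(v)/2$, the second follows from the gradient inequality. Otherwise $\Gamma\ge L(v)/2$, and it follows from $KL(v)^{2\beta-1}\le\rho^{4\beta-3}\le1$.

\emph{Step 2: linearization.} Put $J_j=J_{v_j}(\theta^j)$, $H_j=J_j^\top J_j$ and $G_j=G(v_j)$. Let $\eta_j=A_{v_j}(\theta^j)\eps^j$ for NPE and $\eta_j=-\eps^j$ for NLE. Define
\[
\xi_j=J_j^\top[r_{v_j}(\theta^j)+\tau\{\eta_j-\E(\eta_j\mid\theta^j)\}]-\nabla L(v_j).
\]
The pairs $(H_j,\xi_j)$ are independent, and $\E\xi_j=0$. By Lemma \ref{lem:analytic}, for every vector $h$,
\begin{gather}
\E(h^\top\xi_j)^2\le C\rho^2h^\top G_jh,\qquad\|\xi_j\|_{L^q}\le C\rho q^a,\label{eq:xi}\\
\|(I-\gamma H_j)h\|^2\le\|h\|^2-c\,h^\top H_jh.\label{eq:contract}
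\end{gather}
Put $z_j=w_j-v_j$. If $\|z_j\|\le2Z$ and $\tau\|\eps^j\|\le Z$, Taylor's theorem and $\tau\E(\eta_j\mid\theta^j)=O(\tau^2)$ give
\begin{equation}\label{eq:lin}
z_{j+1}=(I-\gamma H_j)z_j-\gamma\xi_j+O(Z^2).
\end{equation}
Split the linear part into the response to the initial offset and the response to noise:
\[
\phi_0=z_0,\quad\phi_{j+1}=(I-\gamma H_j)\phi_j,\qquad\psi_0=0,\quad\psi_{j+1}=(I-\gamma H_j)\psi_j-\gamma\xi_j .
\]
By \eqref{eq:contract}, $\|\phi_j\|\le Z$.

\emph{Step 3: the noise response.} Fix $j\le2K$ and a unit vector $h$. Put $h_{j-1}=h$ and $h_{i-1}=(I-\gamma H_i)h_i$. Then $h^\top\psi_j=-\gamma\sum_{i<j}h_i^\top\xi_i$. The vector $h_i$ depends only on draws after the $i$th, so the summands are martingale differences in reverse time.

By \eqref{eq:contract}, $\sum_ih_i^\top H_ih_i\le C$. By \eqref{eq:garsia}, $\|\sum_ih_i^\top G_ih_i\|_{L^q}\le Cq$. Now apply \eqref{eq:rosenthal} and \eqref{eq:xi} with $q=\ell$, noting that $(2K)^{1/\ell}\le e$. This gives
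\[
\|h^\top\psi_j\|_{L^\ell}\le C\ell(\rho\ell^{1/2}+\rho\ell^a)\le CZ/\ell .
\]
The $L^\ell$ norm of $\tau\eps^j$ obeys the same bound. By Markov's inequality, outside an event of probability $CK(C/\ell)^\ell$ we have $\|\psi_j\|\le Z/4$ and $\tau\|\eps^j\|\le Z$ for all $j\le2K$. Induction in \eqref{eq:lin} then gives
\begin{equation}\label{eq:decomp}
\|z_j-\phi_j-\psi_j\|\le CjZ^2\le Z/4,\qquad\|z_j\|\le2Z\qquad(j\le2K).
\end{equation}

\emph{Step 4: moving the reference point.} By \eqref{eq:contract}, $\sum_j\phi_j^\top H_j\phi_j\le CZ^2$. By \eqref{eq:garsia} and Markov's inequality, $\sum_{j<2K}\phi_j^\top G_j\phi_j\le(Z\ell)^2$ outside an event of probability $(C/\ell)^\ell$. In that case some $j\in[K,2K)$ has $\phi_j^\top G_j\phi_j\le(Z\ell)^2/K$. Let $\sigma$ be the first such $j$, or $2K$ if there is none, and put $v'=v_\sigma+\phi_\sigma$.

The exceptional events have total probability below $\rho^4$ for small $\rho$. Outside them, \eqref{eq:decomp} gives \eqref{eq:track}. Taylor's theorem, Lemma \ref{lem:analytic} and \eqref{eq:grad} give
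\[
L(v')\le L(v)-\Gamma+C(\Gamma/K)^{1/2}Z+(Z\ell)^2/K+CZ^3 .
\]
The third term is at most $\Gamma/2+CZ^2/K$. Since $K\asymp1/(Z\ell)$, this proves \eqref{eq:loss}.
\end{proof}

\begin{lemma}\label{lem:stay}
There is $\nu<1$, depending only on $\beta$, with the following property. For each $\delta>0$ there is $\delta'>0$ such that, uniformly over $w_0$ within $\delta'$ of $\mathcal K$ and over $N\le n/m$,
\[
\Pr\Big(\max_{j\le N}\|w_j-w_0\|>\delta\Big)\le\delta+o(1).
\]
If also $N\ge n^\nu/2$, then $\Pr\{L(\wh w)>\eta\tau^2\}\le\delta+o(1)$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Fix $\omega\in(0,1)$ such that $\chi=2\beta(2+\omega)<4$. Note that $\chi>3$, and fix $\nu\in(\chi/2-1,1)$. Take a small constant $\rho_0$, and choose $\delta'\le\delta_0/4$ so that $L(w_0)\le\rho_0^2$. We use the levels $\rho=\rho_0,\rho_0/2,\dots,\rho_*$, where $\rho_*\in[\tau,2\tau)$.

Starting with $v=w_0$, apply Lemma \ref{lem:block} repeatedly, replacing $v$ by $v'$ after each block. Call a block \emph{flat} if it starts with $L(v)\le\rho^{2+\omega}$, and \emph{descending} otherwise. After a flat block, halve $\rho$ unless $\rho=\rho_*$. This is allowed by the lemma: \eqref{eq:loss} gives $L(v')\le2\rho^{2+\omega}\le\rho^2/4$, and the new value of $Z$ is at least half the old one. We argue up to the first block in which \eqref{eq:track} or \eqref{eq:loss} fails. The bounds below show inductively that $v$ stays within $\delta_0/2$ of $\mathcal K$.

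\emph{Step 1: reaching the noise level.} In a descending block, $\Gamma\ge cK\rho^\chi$ by \eqref{eq:detblock}. Since $\chi<4$, we have $L(v')\le L(v)-\Gamma/4$ and $Z\le(K\Gamma)^{1/2}$ when $\rho_0$ is small. By \eqref{eq:detblock} and concavity,
\[
\|v'-v\|\le C(K\Gamma)^{1/2}\le C\Gamma/L(v)^\beta\le C\{L(v)^{1-\beta}-L(v')^{1-\beta}\}.
\]
In any block, $v'$ and all the iterates are within $C\rho^{1/2}$ of $v$. So up to the end of the first flat block at level $\rho$, the reference point moves at most $C\rho^{2-2\beta}$. This takes at most $C\rho^{2-\chi}$ steps, because descending blocks lower the loss by at least $c\rho^\chi$ per step.

Sum over the levels. By the end of the first flat block at level $\rho_*$, the movement is at most $C\rho_0^{2-2\beta}$ and the number of steps is at most $Cn^{\chi/2-1}=o(n^\nu)$. The probability of a failure is at most $C\sum_\rho\rho^{2-\chi}\rho^4\le C\rho_0^2$.

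\emph{Step 2: staying there.} From then on, every block starts with $L(v)\le2\rho_*^{2+\omega}$, and $Z\ell\asymp\tau(\log n)^{a+3}$. At most $M\le N/K+1$ further blocks are needed to reach time $N$, and $MK\le2n/m$. The probability that one of them fails is $o(1)$. Summing \eqref{eq:loss} gives $\sum\Gamma\le C\{\tau^2+MK(Z\ell)^4\}$. By \eqref{eq:detblock}, the reference point moves at most
\[
C\Big(MK\sum\Gamma\Big)^{1/2}+MZ\le C\{m^{-1/2}+(\log n)^{2a+6}/m\}=o(1).
\]
Taking $\rho_0$ small proves the first claim.

\emph{Step 3: averaging.} Let $N\ge n^\nu/2$, and work on the event that no block fails. Time $N-m$ belongs to Step 2. Let $\bar v$ be the exact gradient iterate of the current block at that time. It is known at time $N-m$, and $L(\bar v)\le C\tau^{2+\omega}$.

Exact gradient steps now have length $O(\tau^{1+\omega/2})$, and at most one block ends in the next $m<K$ steps. By \eqref{eq:track}, $\|w_j-\bar v\|\le4Z$ for $N-m\le j\le N$. With probability tending to one, also $\tau\|\eps^j\|\le Z$ for these $j$. Linearizing at $\bar v$ as in \eqref{eq:lin},
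\[
w_{j+1}-w_j=-\gamma\{G(\bar v)(w_j-\bar v)+\nabla L(\bar v)+\zeta_j+O(Z^2)\},
\]
where, with $\xi_j$ and $H_j$ evaluated at $\bar v$,
\[
\zeta_j=\xi_j+\{H_j-G(\bar v)\}(w_j-\bar v)1\{\|w_j-\bar v\|\le4Z\}.
\]
Conditionally on the history at time $N-m$, the $\zeta_j$ are martingale differences with second moments $O(Z^2)$. Averaging over the window gives $\|G(\bar v)(\wh w-\bar v)\|=O_p(Zm^{-1/2})$. Therefore
\[
L(\wh w)\le C\{L(\bar v)+(\wh w-\bar v)^\top G(\bar v)(\wh w-\bar v)+Z^4\}=o(\tau^2)+O_p(Z^2m^{-1/2}).
\]
Since $Z^2m^{-1/2}\asymp\tau^2(\log n)^{-1/2}$, the second claim follows.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $N\le n/m$ and $\Pr(E_R)>0$. Conditionally on $E_R$, $\wh w\to w_\infty$ in probability. If $N\ge n^\nu$, then also $L(\wh w)=o_p(\tau^2)$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Let $\mathcal K$ be the set of exact fits with $\|w\|\le R$ and $\gamma\sup_\theta\|J_w(\theta)\|^2\le2-c$. Choose $c$ so small that $\Pr(E_R,\ w_\infty\notin\mathcal K)\le\delta$. Take $\delta'\le\delta$ from Lemma \ref{lem:stay}. Choose a fixed $j_0$ with $\Pr(E_R,\ \|w^\circ_{j_0}-w_\infty\|>\delta'/2)\le\delta$.

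By continuity of finitely many steps, $w_{j_0}-w_{j_0}^\circ=o_p(1)$. Apply Lemma \ref{lem:stay} from time $j_0$, under the unconditional law, on the event that $w_{j_0}$ is within $\delta'$ of $\mathcal K$. This gives $\Pr(E_R,\ \|\wh w-w_\infty\|>2\delta)\le3\delta+o(1)$. When $N\ge n^\nu$, it also gives $\Pr\{E_R,\ L(\wh w)>\eta\tau^2\}\le3\delta+o(1)$. The exponent $\nu$ does not depend on $\mathcal K$, so we may let $\delta\to0$.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
Put $\tilde u=\E\wh u$. In cases (a) and (b), Lemma \ref{lem:fluct} applies and gives, for a fresh pair,
\begin{equation}\label{eq:replace}
\E\|e(\wh u)-e(\tilde u)\|^2=o(\tau^2).
\end{equation}

(a) The averaged iterates have $j/n\to t>0$. By Lemma \ref{lem:mean} and \eqref{eq:strong}, $\tilde u\to v(t)$ and $\|G^{1/2}\tilde u\|=o(\tau)$. Taylor's theorem gives
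\[
e(\tilde u)=J_\theta\tilde u+\tau A_{w_\infty+\tilde u}(\theta)\eps+O(\tau^2\|\eps\|^2).
\]
With \eqref{eq:replace}, this proves \eqref{eq:expansion} for the sensitivity $A_t=A_0+Dv(t)$. The equation for $v$ gives $\dot A_t=-\gamma DD^*(A_t-A_*)$, whose solution is \eqref{eq:At}. Now apply Lemma \ref{lem:reduce}(a).

(b) For each exact fit $w$,
\[
n\mathcal R(w-w_\infty)\to\|A_w\|_V^2=\E\tr\Sigma_*+\|A_w-A_*\|_V^2 .
\]
Use \eqref{eq:gd} with $v=w-w_\infty$, together with convexity, $N/n\to\infty$, richness and \eqref{eq:replace}. For $e=\wh f(S_n)-\theta_0$, this gives
\begin{equation}\label{eq:risk}
\limsup\E\|e/\tau\|^2\le\E\tr\Sigma_* .
\end{equation}
Put $\Delta=e/\tau-A_*\eps$. Given $S_n$ and training, $\theta_0$ has law $\Pi(\cdot\mid S_n)$. So Assumption \ref{ass:bvm} gives, for fixed $M$ and an independent standard normal vector $\zeta$,
\[
\E(\|e/\tau\|^2\wedge M)=\E(\|\Delta-\Sigma_*^{1/2}\zeta\|^2\wedge M)+o(1).
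\]
Uniformly in $\Delta$ and $\theta_0$, the expectation over $\zeta$ is at least $\tr\Sigma_*+(\|\Delta\|^2\wedge1)-\eta_M$, where $\eta_M\to0$ as $M\to\infty$. For bounded $\Delta$ this follows from uniform integrability. For large $\Delta$ it follows because the expectation is at least $(\|\Delta\|^2\wedge M)/2$. Comparing with \eqref{eq:risk} shows that $\Delta=o_p(1)$.

Since $\Delta$ is bounded in $L^2$ and $\eps$ is bounded in $L^4$, we get $\E\langle\Delta,A_*\eps\rangle\to0$. Also $\E\|A_*\eps\|^2\to\E\tr\Sigma_*$. Expanding the square in \eqref{eq:risk} gives $\E\|\Delta\|^2\to0$. This is \eqref{eq:expansion} with $A=A_*$, and Lemmas \ref{lem:reduce} and \ref{lem:sens} apply.

(c) If $N/n\not\to\infty$, pass to a subsequence with $N/n\to t<\infty$. If $t>0$, then $A_t\ne A_*$, because the exponential of a bounded operator is invertible. Lemma \ref{lem:sens}(c) then excludes recovery. If $t=0$, recovery is excluded by Theorem \ref{thm:robust}, proved next, with $\lambda=0$, $T=N$ and batches of size one.
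\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Put $z_j=-\sum_{l<j}d_l$. From \eqref{eq:general},
\[
w_j-z_j=\sum_{l<j}\lambda^{j-l}d_l,\qquad w_{j+1}=\lambda w_j+(1-\lambda)z_{j+1}.
\]
So $\wh w$ is a convex combination of $z_0,\dots,z_T$. For $k\le T$, define
\[
\Gamma_k=\sum_{j<k}\frac1{|I_j|}\sum_{i\in I_j}\|g_{ij}\|^2,\qquad U=\tau^2\sum_{j<T}\frac1{|I_j|}\sum_{i\in I_j}\|\eps^i\|^2 .
\]
Then $\E U\le CT/n\to0$. We have the identity
\[
\|z_{j+1}-w_\infty\|^2-\|z_j-w_\infty\|^2=-2\langle d_j,w_j-w_\infty\rangle+2\langle d_j,w_j-z_j\rangle+\|d_j\|^2 .
\]
Sum it over $j<k$. By Young's convolution inequality, the last two terms contribute at most $\frac{1+\lambda}{1-\lambda}\sum_{j<k}\|d_j\|^2\le\kappa\Gamma_k$. By \eqref{eq:stable} and $\|f_{w_\infty}(S^i)-\theta^i\|\le C\tau\|\eps^i\|$, the first contributes at most $-2\kappa\Gamma_k+C(U\Gamma_k)^{1/2}$. Hence
\[
\|z_k-w_\infty\|^2+\kappa\Gamma_k/2\le\|w_\infty\|^2+CU .
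\]
Since $PJ_\theta^\top=0$, we have $\|PJ(S^i)^\top\|\le C\tau\|\eps^i\|$, and so $\|Pz_k\|\le C(U\Gamma_T)^{1/2}$. It follows that $\wh u=\wh w-w_\infty$ is $O_p(1)$ and that $P\wh u=o_p(1)$.

Suppose $\wh Q$ recovers the posterior along a subsequence. By Lemma \ref{lem:anchor}, $J_{\theta_0}\wh u=o_p(1)$. Bounded convergence gives $\|G^{1/2}\wh u\|=o_p(1)$. The sum of $\W_0$ and the range of $G^{1/2}$ is dense in $\W$, so $\langle h,\wh u\rangle=o_p(1)$ for every fixed $h$. In particular, $A_{\wh w}(\theta)\to A_0(\theta)$ in probability for each $\theta$, and hence at $\theta_0$. Taylor's theorem gives
\[
f_{\wh w}(S_n)-f_{\wh w}\{b(\theta_0)\}=\tau A_0(\theta_0)\eps+o_p(\tau).
\]
Lemma \ref{lem:anchor} now forces $A_0=A_*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
The event $E_R$ is independent of the observed data and of the pairs in Step 2 of Algorithm \ref{alg}. So Lemmas \ref{lem:sens}--\ref{lem:anchor} hold conditionally on it. By Lemma \ref{lem:limit}, $A_{\wh w}\to A_{w_\infty}$ uniformly on $\Theta$, in probability. On $\|\eps\|\le n^{1/8}$,
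\[
\wh f(S)-\theta=r_{\wh w}(\theta)+\tau A_{\wh w}(\theta)\eps+O_p(\tau^2\|\eps\|^2).
\]
If $N\ge n^\nu$, then $L(\wh w)=o_p(\tau^2)$, so \eqref{eq:expansion} holds with $A=A_{w_\infty}$. This proves (a). For every $N\le n/m$, the same expansion verifies the second hypothesis of Lemma \ref{lem:anchor}, which proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
If $d_s=d_\theta$, the only sensitivity is $B^{-1}$. Let $d_s>d_\theta$, and fix $\theta$. The law of $A(\theta)$ does not depend on the noise covariance. If $A(\theta)$ is the efficient sensitivity for $V+W$, then
\[
A(V+W)(I-BA)^\top=0 .
\]
Both $A$ and $I-BA$ are nonzero. If $g^\top$ and $h^\top$ are nonzero rows of these matrices, then $g^\top(gh^\top+hg^\top)h>0$. So the equation confines $W$ to a proper affine subspace of the symmetric matrices. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nle}]
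For NLE, $e/\tau+\eps=r_{\wh w}(\theta)/\tau$. By Lemmas \ref{lem:reduce}(b) and \ref{lem:sens}, it suffices to show that $L(\wh w)=o_p(\tau^2)$ and that $\wh f\to b$ in $C^1(\Theta)$ in probability. In case (c), both follow from Lemma \ref{lem:limit}.

In cases (a) and (b), \eqref{eq:energy} shows that $\wh f$ is bounded in $C^2(\Theta)$ in probability. By the Arzel\`a--Ascoli theorem, convergence in $L^2$ then implies convergence in $C^1$. It remains to bound $2L(\wh w)=\|G^{1/2}\wh u\|^2$. Here $G_n=G$.

In case (a), Lemmas \ref{lem:fluct} and \ref{lem:mean} and \eqref{eq:strong} give $\E L(\wh w)=o(\tau^2)$. Since recovery holds for every $t>0$, it holds for $N=\lfloor t_nn\rfloor$ when $t_n\to0$ slowly enough.

In case (b), the noisy and noiseless runs have the same inputs. By linearity, $w_j-w_j^\circ$ follows the recursion for $u_j$ started at $u_0=0$. Lemmas \ref{lem:fluct} and \ref{lem:mean} give $\E\|G^{1/2}(\wh w-\wh w^\circ)\|^2=o(\tau^2)$, and so $\E L(\wh w)=o(\tau^2)$.

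Finally, $u_j^\circ=w_j^\circ-w_\infty$ stays orthogonal to $\ker G$ and satisfies
\[
\E\|u_{j+1}^\circ\|^2\le\E\|u_j^\circ\|^2-\gamma\E\|G^{1/2}u_j^\circ\|^2 .
\]
If $\W$ is finite-dimensional, the decay is therefore geometric. For $N=2m$ we get $n\E L(\wh w^\circ)\le Cne^{-cm}\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:repair}]
We have $\tilde\theta=\theta_0+\tau h$ with $h=O_p(1)$. By \eqref{eq:cov}, \eqref{eq:local} and $C^1$ convergence, at $\tilde\theta$,
\[
\wh B=B(\theta_0)+o_p(1),\qquad n\wh C=V(\theta_0)+o_p(1),\qquad S_n-\wh b=\tau(\eps-Bh)+o_p(\tau).
\]
Since $A_*B=I$, the mean in \eqref{eq:repair} is $\theta_0+\tau A_*\eps+o_p(\tau)$, and $n\wh\Sigma=\Sigma_*+o_p(1)$. So $\wh Q^+$ has sensitivity $A_*$. For wide networks this holds with $N=\lfloor tn\rfloor$ for every $t>0$, and hence for some $N=o(n)$. For deep networks, take the larger of the two exponents $\nu$.
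\end{proof}

\end{document}
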